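\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\med}[1]{\langle #1 \rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{teo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{Critical exponents and central limit theorem for the overlaps in the
hierarchical Edwards-Anderson spin glass with slowly decaying interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hierarchical Edwards-Anderson model with Ising spins, no external
field, and Gaussian couplings of size $2^{-\alpha j}$ at distance $2^j$. For
every $\alpha>1/2$ close enough to $1/2$, we construct the critical point
$\beta_c$ where the high temperature region ends, and we prove the predicted
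critical behavior. The spin glass susceptibility is finite for $\beta<\beta_c$
and diverges like $(\beta_c-\beta)^{-1}$. At $\beta_c$ it grows like
$N^{2\alpha-1}$ with the number $N$ of spins. The overlaps are asymptotically
independent and Gaussian for almost every realization of the disorder, on the
scale $N^{-1/2}$ for $\beta<\beta_c$ and on the anomalous scale $N^{\alpha-1}$ at
$\beta_c$. The proof is a renormalization group analysis of the quenched Gibbs
state, based on a complex coupling between two real replicas.
\end{abstract}

\section{Introduction}

Guerra and Toninelli \cite{GT} proved that, in a high temperature region of the
Sherrington-Kirkpatrick (SK) model, the overlaps have Gaussian fluctuations on
the scale $N^{-1/2}$. Talagrand obtained an analogous result independently, see
\cite{Tal}. The covariances, computed earlier in \cite{Gue}, are governed by the
quantity
\begin{equation}\label{riccati}
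Y=\frac1{Y_0^{-1}-t},
\end{equation}
where $t$ measures the variance of the interaction, and $Y_0$ refers to the
system without interaction. The two questions raised at the end of \cite{GT}
concern the full extent of the high temperature region, and the behavior at its
boundary. For the SK model much is now known about both. Replica symmetry holds
up to the Almeida-Thouless line \cite{Lop,KN}, and the law of the overlap at the
zero field critical point, on the scale $N^{-1/3}$, is identified in \cite{DH}.

Here we address these questions for a spin glass whose interactions decay with
the distance. Kotliar, Anderson and Stein \cite{KAS} considered a chain with
couplings of size $|i-j|^{-\alpha}$, $1/2<\alpha<1$, where $\alpha$ plays the
role that the dimension has in short range models. Its hierarchical version, in
the spirit of Dyson \cite{Dys}, was introduced by Franz, J\"org and Parisi
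\cite{FJP}. The replica method predicts for both models a continuous transition,
which for $\alpha<2/3$ is described by a Gaussian fixed point, with exponents
$\gamma=1$ and $\nu=1/(2\alpha-1)$ \cite{KAS,FJP,CP}. On the rigorous side,
bounds on the free energy are given in \cite{CBG}, and the existence of a low
temperature phase has been obtained very recently, see \cite{LR1,LR2}. We know
of no earlier proof of a critical exponent, or of a limit theorem at the
critical point, for either model.

We prove these predictions for the hierarchical model in zero field, when
$\alpha$ is close enough to $1/2$ and $\beta\le\beta_c$. The model is the usual
binary one, and no Kac parameter is introduced.

The idea is to read (\ref{riccati}) as one step of a renormalization group. If a
block is in the Gaussian regime, then adding the next levels of the interaction
lowers the inverse of its susceptibility by the variance of these levels. At the
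critical point this step must be repeated infinitely many times, with an
effective coupling which does not tend to zero. Therefore, the estimates have to
reproduce themselves without loss. Moreover, a discontinuous transition caused
by large overlaps has to be excluded. For hierarchical ferromagnets, this is done
by following an analytic function of the block spin \cite{BS,GK}. We borrow that
strategy, together with the separation of small and large fields. The new
difficulty is the quenched average, because the equations for any given number
of replicas involve more replicas. We close this hierarchy by means of a
Hilbert norm on complex measures over pairs of configurations. The quadratic
replica coupling of \cite{GT,GT2} is used to control the rare blocks where the
disorder is atypical.

The model is defined in Section \ref{model}, and the results are stated in
Section \ref{results}. Sections \ref{complex} and \ref{step} contain the tools,
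namely the complex coupling and the analysis of a single step. The step is
iterated in Section \ref{flow}. The two theorems are proved in Sections
\ref{susc} and \ref{clt}, and Section \ref{outlook} lists what remains open.

\section{The model}\label{model}

The system of level $k$ has $N=N_k=2^k$ Ising spins $\sigma_i=\pm1$. For
$j\le k$, the set of sites is divided into consecutive intervals of length
$2^j$, called the blocks of level $j$. The Hamiltonian is
\begin{equation}\label{ham}
H_k(\sigma;J)=-\sum_{j=1}^k2^{-\alpha j}\sum_{D\text{ of level }j}\ 
\sum_{i<i'\in D}J^D_{ii'}\sigma_i\sigma_{i'},
\end{equation}
where the $J^D_{ii'}$ are independent standard Gaussian variables. For
$\alpha>1/2$ the total variance of the couplings at a site is bounded uniformly
in $k$. No coupling is rescaled with the size of the system.

We write $\Omega$ for the Gibbs average, at inverse temperature $\beta$, over
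independent replicas $\sigma^1,\sigma^2,\ldots$ with the same disorder. The
disorder average is $E$, and $\med{\cdot}=E\,\Omega(\cdot)$. The overlaps and the
spin glass susceptibility are
$$q_{ab}=\frac1N\sum_i\sigma^a_i\sigma^b_i,\qquad
\chi_k(\beta)=N\med{q_{12}^2}=\frac1N\sum_{i,i'}E\,\Omega(\sigma_i\sigma_{i'})^2.$$
Notice that $1\le\chi_k\le N$. It is convenient to set
$$\rho=2\alpha-1,\qquad t=\frac{\beta^2}{2^\rho-1},\qquad
a_j=N_{j-1}^{-\rho}-N_j^{-\rho},$$
so that $\sum_ja_j=1$. Up to a term independent of the spins, which does not
affect $\Omega$, a block $D$ of level $j$ contributes to $-\beta H_k$ a Gaussian
field with covariance
\begin{equation}\label{cov}
\tfrac12\,t\,a_jN_j\,q_D^2,
\end{equation}
where $q_D$ is the overlap of the two configurations within $D$.

\section{The critical point and the main results}\label{results}

\begin{teo}\label{T1}
There is $\alpha_0>1/2$ such that, for every $\alpha\in(1/2,\alpha_0)$, there is
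$\beta_c\in(0,\infty)$ with the following properties.

(i) For $0\le\beta<\beta_c$, the limit $\chi(\beta)=\lim_k\chi_k(\beta)$ exists
and is finite, and
$$\lim_{\beta\uparrow\beta_c}(\beta_c-\beta)\,\chi(\beta)\in(0,\infty).$$

(ii) Set $1/\chi(\beta_c)=0$. Then, uniformly for $0\le\beta\le\beta_c$,
\begin{equation}\label{fss}
\frac1{\chi_k(\beta)}=\frac1{\chi(\beta)}+t\,N^{1-2\alpha}+O(N^{-0.98}).
\end{equation}
In particular $\chi_k(\beta_c)\sim N^{2\alpha-1}/t_c$, where
$t_c=\beta_c^2/(2^{2\alpha-1}-1)$.
\end{teo}

Statement (i) says that $\gamma=1$. Eq. (\ref{fss}) is the counterpart of
(\ref{riccati}). It shows that the crossover from critical to high temperature
behavior takes place at sizes of order $(\beta_c-\beta)^{-1/(2\alpha-1)}$. In
this sense of finite size scaling, $\nu=1/(2\alpha-1)$.

Next, we consider the rescaled overlaps
$$\xi_{ab}=\sqrt{N/\chi_k}\;q_{ab}.$$

\begin{teo}\label{T2}
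Let $\alpha\in(1/2,\alpha_0)$, and let the system of level $k$ be at inverse
temperature $\beta_k$, where $(\beta_k)$ is any given sequence in $[0,\beta_c]$.
For almost every realization of the disorder, $\Omega(\xi_{12}^2)\to1$, and the
variables $\xi_{ab}$, $a<b$, converge in distribution under $\Omega$ to
independent standard Gaussian variables.

In particular, the limit of $\sqrt N q_{ab}$ is ${\cal N}(0,\chi(\beta))$ at
fixed $\beta<\beta_c$, and the limit of $N^{1-\alpha}q_{ab}$ is
${\cal N}(0,1/t_c)$ at $\beta_c$.
\end{teo}

Thus the susceptibility is self-averaging even at the critical point.

In the proofs, $C$ and $c$ denote positive absolute constants, which may change
from line to line. Dependence on a parameter is shown by a subscript, as in
$C_K$ or $O_L(\cdot)$. We fix
$$p=1000,\qquad K_0=16,\qquad K_1=18.$$

\section{Complex coupling between two replicas}\label{complex}

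By a \emph{system} we mean a probability measure $G$, invariant under
$x\to-x$, with finite support on a centered sphere of a Euclidean space. For
replicas $x^a$ drawn from $G$, we set $\xi_{ab}=x^a\cdot x^b$, and we still
write $\Omega$ for the average. The Gibbs state of level $k$ is a system, with
$x=\sigma/(N\chi_k)^{1/4}$.

For $\theta\in\mathbb C$ define
$$Z(\theta)=\Omega(e^{\theta\xi_{12}}),\qquad
T(\theta)=e^{\theta\xi_{12}}\,G\otimes G,\qquad S(\theta)=T(\theta)/Z(\theta).$$
The last two objects are complex measures on pairs $(x^1,x^2)$. The function $Z$
is even, and near the origin we write
$$\psi(\theta)=\ln Z(\theta)=\tfrac12v\,\theta^2+v_4\,\theta^4+\ldots,\qquad
v=\Omega(\xi_{12}^2).$$

Given two complex measures $\mu,\mu'$ on pairs, and a complex $2\times2$ matrix
$\kappa$, let
$$[\mu,\mu']_\kappa=\int
e^{\kappa_{11}\xi_{13}+\kappa_{12}\xi_{14}+\kappa_{21}\xi_{23}+\kappa_{22}\xi_{24}}
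\,d\mu(x^1,x^2)\,d\overline{\mu'}(x^3,x^4).$$
Expanding the exponential gives
\begin{equation}\label{series}
[\mu,\mu']_\kappa=\sum_{j\ge0}\frac1{j!}\,m_j(\mu)\,\kappa^{\otimes j}\,m_j(\mu')^*,
\qquad m_j(\mu)=\int(x^1,x^2)^{\otimes j}d\mu,
\end{equation}
where $m_j$ is a row vector and $\kappa$ acts on the replica index. Hence, for
Hermitian $\kappa\ge0$, the quantity $\|\mu\|_\kappa=[\mu,\mu]_\kappa^{1/2}$ is a
Hilbert seminorm, increasing in $\kappa$. This notation always implies
$\kappa\ge0$. We write $\|\mu\|_s$ when $\kappa$ is $s$ times the identity, and
$|\kappa|$ for the Frobenius norm. For a general matrix, the singular value
decomposition and the Cauchy-Schwarz inequality give
\begin{equation}\label{CS}
|[\mu,\mu']_\kappa|\le\|\mu\|_{\kappa'}\|\mu'\|_{\kappa''},\qquad
\kappa'=(\kappa\kappa^*)^{1/2},\quad\kappa''=(\kappa^*\kappa)^{1/2}.
\end{equation}
Notice that $|\kappa'|=|\kappa''|=|\kappa|$. On a product of spaces one may use a
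different matrix $\kappa_l$ in each factor. Then (\ref{CS}) still holds, and the
seminorm of a product measure is the product of the seminorms.

In the expansion (\ref{series}) of $\|S(\theta)\|_\kappa^2$, the first term is
$1$ and the odd terms vanish. In particular $\|S(\theta)\|_\kappa\ge1$. From the
definition, and from the Cauchy-Schwarz inequality,
\begin{equation}\label{holder}
\|S(0)\|_s=Z(s),\qquad\|T(\theta)\|_s^2\le Z(2\re\theta)\,Z(2s).
\end{equation}
Finally, let $\kappa_d$ be the diagonal part of $\kappa$. Grouping the four
replicas into the pairs $(1,4)$ and $(3,2)$, one finds
\begin{equation}\label{regroup}
\|S(0)\|_\kappa=|Z(\kappa_{12})|\,\|S(\kappa_{12})\|_{\kappa_d},\qquad
\|S(0)\|^2_{\kappa_d}=Z(\kappa_{11})Z(\kappa_{22}).
\end{equation}
This identity is the reason why four replicas will be enough.

We say that $G$ is \emph{$(K,r)$-tame} if
$$Z(\theta)\ne0\quad\text{and}\quad\|S(\theta)\|_s\le e^{Ks^2}\qquad
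\text{for all }|\theta|<r,\ s\ge0.$$
This implies $\|S(\theta)\|_\kappa\le e^{K|\kappa|^2}$ in the same disc,
$|Z(\theta)|\le e^{K|\theta|^2}$ for all $\theta$, and $v\le2K$. If the overlaps
were independent and Gaussian, $\|S(\theta)\|_\kappa$ would equal
$e^{v|\kappa|^2/4}$. We measure the deviation from this value by
\begin{align*}
U(R,\kappa)&=e^{-v|\kappa|^2/4}\sup_{|\theta|\le R}\|S(\theta)\|_\kappa,\\
D(R,\kappa)&=e^{-v|\kappa|^2/4}\sup_{|\theta|\le R}
\bigl|\,\|S(\theta)\|_\kappa-\|S(0)\|_\kappa\bigr|,
\end{align*}
both being infinite if $Z$ vanishes in the disc.

\begin{lemma}\label{L1}
Let $G$ be $(K,r)$-tame.

(i) The Taylor coefficient of order $j$ of $\psi$ is at most $2Kr^{2-j}$ in
modulus. In particular $|\psi''(\theta)|\le CK$ for $|\theta|\le r/2$.

(ii) For $|\theta|<r$ one has
$\|S(\theta)-S(0)\|_\kappa\le2e^{K|\kappa|^2}|\theta|/r$, and
$$\bigl|\,\|S(\theta)\|_\kappa-\|S(0)\|_\kappa\bigr|\le
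C_K|\kappa|^2e^{2K|\kappa|^2}|\theta|/r.$$

(iii) For $|\kappa|\le R\le r/2$,
$$U(R,\kappa)\le D(R,\kappa)+e^{C_K|\kappa|^3/r}\bigl(1+D(R,\kappa_d)\bigr).$$
\end{lemma}

\begin{proof}
Part (i) is Carath\'eodory's inequality, since $\re\psi\le Kr^2$ in the disc. The
first bound in (ii) is the Schwarz lemma. For the second, remove the term $j=0$
from (\ref{series}). The remaining seminorm of $S(\theta)$ is at most
$C_K|\kappa|e^{K|\kappa|^2}$, because the series starts at $j=2$. Apply the
Schwarz lemma to this seminorm, and take the difference of the squares. Part
(iii) follows from (\ref{regroup}), from
$|\kappa|^2=|\kappa_d|^2+2|\kappa_{12}|^2$, and from the bound
$|\psi(\theta)|\le v|\theta|^2/2+CK|\theta|^3/r$ given by (i).
\end{proof}

\begin{lemma}\label{L2}
Let $K\ge1$.

(i) If $Z(\theta)\ne0$ and $\|S(\theta)\|_s\le Me^{Ks^2}$ for $|\theta|<r$ and
$s\ge0$, then $G$ is $(C_MK,r)$-tame.

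(ii) If $\Omega(e^{\xi_{12}^2/K})\le e$, then $G$ is $(CK,1/(CK))$-tame.
\end{lemma}

\begin{proof}
In (i) only $s\le K^{-1/2}$ needs attention, and there (\ref{series}) gives
$\|S(\theta)\|_s^2\le1+Ks^2M^2e^2$. In (ii), the symmetry of $\xi_{12}$ implies
$Z(s)\le e^{CKs^2}$ for real $s$. Therefore
$|Z(\theta)-1|\le Z(|\theta|)-1\le1/2$ for $|\theta|\le cK^{-1/2}$, and we
conclude by (\ref{holder}) and (i).
\end{proof}

\section{One renormalization step}\label{step}

Let $G_1,\ldots,G_L$ be systems, and let $G$ be their product. Its overlap is
$\xi=\sum_l\xi_l$, where $\xi_l$ is the overlap in the factor $l$. Hence
$v=\sum_lv_l$ and $v_4=\sum_lv_{4,l}$. Let $\Lambda$ be a real positive
semidefinite $L\times L$ matrix, whose rows all have the same sum $L\lambda$. We
set
$$\tau=\operatorname{tr}\Lambda,\qquad\eta=\sum_l|v_l-1/L|,\qquad
v_\lambda=\frac{v-\lambda}{(1-\lambda)^2}.$$
Both $\lambda$ and the entries of $\Lambda$ are at most $\tau$ in modulus.

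Let $\cH(x)$ be a centered Gaussian field with covariance
$$\cC=\tfrac12\sum_{l,l'}\Lambda_{ll'}\xi_l\xi_{l'}.$$
It is even in $x$, and its variance is constant. We write $E'$ and $P'$ for
expectation and probability with respect to $\cH$ alone. The new system is
$$G^+=\frac1W\,e^{\cH-E'\cH^2/2}\,G,\qquad W=\Omega(e^{\cH-E'\cH^2/2}).$$
In this Section $\Omega$ refers to $G$, and a superscript $+$ refers to $G^+$.

The first estimate follows an argument of Talagrand for the SK model
\cite[Section 2.2]{Tal}.

\begin{lemma}\label{LW}
Let $m=1+\ln\Omega(e^{2\cC})$. For every $u\ge0$,
$$P'\bigl(\ln W\le-Cm-C\sqrt m\,u\bigr)\le e^{-u^2/2}.$$
\end{lemma}

\begin{proof}
Write $\cH$ as a linear function of a standard Gaussian vector. Then $\ln W$ is
convex, and the square of its gradient is $\Omega^+(\cC)$. We have $E'W=1$ and
$E'W^2\le E'[W^2\Omega^+(e^{\cC})]\le e^m$. By the Paley-Zygmund, Jensen and
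Markov inequalities, the set where $W\ge1/2$ and $\Omega^+(\cC)\le2m+\ln32$ has
probability at least $e^{-m}/8$. By convexity, $\ln W\ge-\ln2-C\sqrt m\,d$ at
distance $d$ from this set. Gaussian concentration gives $d\le C\sqrt m+u$, with
probability at least $1-e^{-u^2/2}$.
\end{proof}

The next Lemma shows that tameness survives the step, with a worse constant.

\begin{lemma}\label{LS}
Assume that $\tau\le c$, and that $G_l$ is $(K^{(l)},r)$-tame, where $r\ge1$ and
$\sum_lK^{(l)}\le K_1$. There are an absolute constant $K^+$ and a random variable
$A\ge1$, with $E'A^{4p}\le C$, such that the following holds. If
$r^+=r/(64A^2)\ge1$, then $G^+$ is $(K^+,r^+)$-tame and
\begin{align}
|v^+-v_\lambda|&\le C\bigl(\tau\eta^2+(r^+)^{-2}\bigr),\label{v2}\\
|v_4^+-(1-\lambda)^{-4}v_4|&\le C\bigl(\tau\eta\,r^{-2}+(r^+)^{-4}\bigr).\label{v4}
\end{align}
\end{lemma}

\begin{proof}
Set $h=\cH(x^1)+\cH(x^2)$ and $w=e^{h-E'h^2/2}$. Then
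$$T^+(\theta)=W^{-2}\,w\,\hat T(\theta),\qquad\hat T(\theta)=e^{\cC}\,T(\theta).$$
Let $\hat Z$ be the total mass of $\hat T$, and $\hat S=\hat T/\hat Z$. We
estimate first the effect of $e^{\cC}$, and then that of $w$.

\emph{The factor $e^{\cC}$.} Let $|\theta|\le r/8$. By Lemma \ref{L1}(i) and the
contraction principle, the equations
$$\zeta_l=\theta+(\Lambda\bar\xi)_l,\qquad\bar\xi_l=\psi_l'(\zeta_l)$$
have a solution with $|\zeta_l|\le2|\theta|$, analytic and odd in $\theta$. Let
$z$ be a centered Gaussian vector with covariance $\Lambda$. A Gaussian
integration shows that
\begin{equation}\label{HS}
\hat T(\theta)=e^{\Phi(\theta)}E_zM(z),\qquad
M(z)=\bigotimes_le^{-\psi_l(\zeta_l)-\bar\xi_lz_l}\,T_l(\zeta_l+z_l),
\end{equation}
where $\Phi=\sum_l\psi_l(\zeta_l)-\frac12\bar\xi\cdot\Lambda\bar\xi$.

If $|z_l|\le r/4$, the factor $l$ of $M(z)$ is $S_l(\zeta_l+z_l)$ times
$\exp O(K^{(l)}z_l^2)$, by Taylor's formula. If $|z_l|>r/4$, then
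$|\zeta_l|\le|z_l|$ and we use (\ref{holder}). In both cases,
\begin{equation}\label{Mz}
\|M(z)\|_{(\kappa_l)}\le\exp\Bigl(C|z|^2+2\sum_lK^{(l)}|\kappa_l|^2\Bigr).
\end{equation}
The same two cases show that the total mass of $M(z)$ differs from $1$ by at most
$e^{C|z|^2}-1$, where in the second case we use $|z|\ge1/4$. Since
$E_z|z|^2=\tau$ is small, the total mass $n(\theta)$ of $E_zM(z)$ satisfies
$|n(\theta)-1|\le1/2$. Therefore $\hat Z(\theta)\ne0$, and
\begin{equation}\label{hatS}
\|\hat S(\theta)\|_{(\kappa_l)}\le4\exp\Bigl(2\sum_lK^{(l)}|\kappa_l|^2\Bigr).
\end{equation}

\emph{The factor $w$.} Let $\Gamma=(\Gamma_l)$ be a family of real $2\times2$
matrices, whose four entries are independent copies of $z$. For every complex
measure $\mu$ on pairs,
\begin{equation}\label{second}
E'\|w\mu\|_\kappa^2=E_\Gamma[\mu,\mu]_{(\kappa+\Gamma_l)}.
\end{equation}
Let $\tilde w$ be defined like $w$, with $\cH$ multiplied by $\sqrt{8p-1}$. The
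Ornstein-Uhlenbeck operator with correlation $(8p-1)^{-1/2}$ maps $\tilde w$ to
$w$. It preserves positivity, and it is a contraction from $L^2$ to $L^{8p}$
\cite{Nel}. By (\ref{CS}), (\ref{hatS}) and (\ref{second}),
$$\bigl(E'\|w\hat S(\theta)\|_s^{8p}\bigr)^{1/8p}\le
\bigl(E'\|\tilde w\hat S(\theta)\|_s^2\bigr)^{1/2}\le Ce^{8K_1s^2}.$$
Moreover
$\hat Z(0)\le\Omega(e^{2\cC})=E_z\prod_lZ_l(\sqrt2z_l)\le2$, so that
$E'W^{-16p}\le C$ by Lemma \ref{LW}. Now define
$$\mu(\theta)=\hat Z(0)\,W^{-2}\,w\hat S(\theta),\qquad
A=\sup_{|\theta|\le r/16,\ s\ge0}e^{-9K_1s^2}\|\mu(\theta)\|_s.$$
The supremum over $\theta$ is at most twice the average over the circle of radius
$r/8$. The supremum over $s$ is bounded, by monotonicity, through a convergent
sum over integer values. Hence $E'A^{4p}\le C$.

\emph{Tameness.} Let $\omega(\theta)$ be the total mass of $\mu(\theta)$. It is
even, $\omega(0)=1$, and $|\omega|\le A$ for $|\theta|\le r/16$. By the Schwarz
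lemma,
\begin{equation}\label{omega}
|\omega(\theta)-1|\le1/2\qquad\text{for }|\theta|\le r_1=r/(32\sqrt A).
\end{equation}
In this disc $S^+=\mu/\omega$, and
\begin{equation}\label{psiplus}
\psi^+(\theta)=\Phi(\theta)+\ln\frac{\omega(\theta)\,n(\theta)}{n(0)}.
\end{equation}
The last term is even, is bounded by $3$, and vanishes at the origin. Also,
$|\Phi(\theta)|\le C|\theta|^2$.

Assume $r^+\ge1$, so that $r_1\ge\max(r^+,A)$. By (\ref{psiplus}),
$Z^+(s)\le e^{Cs^2}$ for $0\le s\le r_1$. The same bound holds for $s\ge r_1$,
because $Z^+(s)=\|\mu(0)\|_s\le Ae^{9K_1s^2}$. For $|\theta|\le r^+$ the Schwarz
lemma gives $\|\mu(\theta)-\mu(0)\|_s\le e^{9K_1s^2}$. Thus
$\|S^+(\theta)\|_s\le4e^{Cs^2}$, and Lemma \ref{L2}(i) applies.

\emph{The coefficients.} By Cauchy's estimates, the last term of (\ref{psiplus})
contributes $O((r^+)^{-j})$ to the coefficient of order $j$. Let $V$ be the
diagonal matrix with entries $v_l$, and $e=(I-\Lambda V)^{-1}{\bf 1}$. Since
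$\Phi'=\sum_l\bar\xi_l$, solving the equations for $\bar\xi$ to third order gives
$$\Phi(\theta)=\tfrac12\theta^2\sum_lv_le_l+\theta^4\sum_lv_{4,l}\,e_l^4+O(\theta^6).$$
If all the $v_l$ equal $1/L$, then $e_l=1/(1-\lambda)$. In general, the resolvent
identity yields
$$\Bigl|e_l-\frac1{1-\lambda}\Bigr|\le C\tau\eta,\qquad
\sum_lv_le_l=\frac1{1-\lambda}\Bigl(1+\sum_l(v_l-1/L)\,e_l\Bigr).$$
Together with $\sum_l|v_{4,l}|\le2K_1r^{-2}$, this proves (\ref{v2}) and
(\ref{v4}).
\end{proof}

Since $K^+$ is larger than $K_1$, Lemma \ref{LS} cannot be iterated by itself. We
complement it with an estimate which holds only in mean, but which preserves the
exact Gaussian growth in $\kappa$. Now the systems $G_l$ are random, and come
with events $\cE_l$. The pairs $(G_l,\cE_l)$ are independent of each other and of
$\cH$.

\begin{lemma}\label{LE}
Let $L\ge C$, $\tau\le cL^{-2}$ and $0<\gamma\le1/4$. Assume that
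\begin{equation}\label{hypE}
E\bigl[1_{\cE_l}U_l(R,\kappa)\bigr]\le\exp(\gamma R|\kappa|^2/L)\qquad
\text{for }|\kappa|\le R\le1/\gamma.
\end{equation}
Let $\cE^-\subset\bigcap_l\cE_l$ be an event, determined by the pairs
$(G_l,\cE_l)$ and possibly by other variables independent of $\cH$. Assume that on
$\cE^-$ the hypotheses of Lemma \ref{LS} hold with some $r\ge1/\gamma$, and that
$|v-1|\le1/4$ and $\eta\le\sqrt L\,\gamma$. Let
$\cE^+=\cE^-\cap\{r^+\ge1/\gamma\}$. Then
$$E\bigl[1_{\cE^+}U^+(R,\kappa)\bigr]\le\exp(C\gamma R|\kappa|^2)\qquad
\text{for }|\kappa|\le R\le1/(16\gamma).$$
\end{lemma}

\begin{proof}
We first prove the bound up to a constant factor:
\begin{equation}\label{uptoC}
E\bigl[1_{\cE^+}U^+(R,\kappa)\bigr]\le C\exp(45\gamma R|\kappa|^2)\qquad
\text{for }1\le|\kappa|\le R\le1/(16\gamma).
\end{equation}
Fix $\theta$ with $|\theta|=2R$, and work on $\cE^-$. If $|\kappa_l|\le3R$ for all
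$l$, then
\begin{equation}\label{prodbound}
\|\hat S(\theta)\|_{(\kappa_l)}\le4\prod_l\sup_{|\zeta|\le5R}\|S_l(\zeta)\|_{\kappa_l}.
\end{equation}
Indeed, for $|z|\le R$ the seminorm of $M(z)$ in (\ref{HS}) is at most
$e^{C|z|^2}$ times this product. For $|z|>R$ it is at most $e^{C|z|^2}$ by
(\ref{Mz}), and the product is at least $1$.

Put $\kappa_0=(1-\lambda)^{-1}\re\kappa+i\im\kappa$, with entrywise real and
imaginary parts. For a family $y=(y_l)$ of complex matrices, consider the entire
function
$$F(y)=[\hat S(\theta),\hat S(\theta)]_{(\kappa_0+y_l)}
\exp\Bigl(-\frac1L\sum_l\overline{\kappa_0}\cdot y_l\Bigr),$$
where the dot is the sum of the products of corresponding entries. Shifting each
$\Gamma_l$ by $\lambda\re\kappa_0$ in (\ref{second}), we obtain
\begin{equation}\label{shift}
E'\|w\hat S(\theta)\|_\kappa^2\le e^{-\lambda|\re\kappa_0|^2/2}\,E_\Gamma|F(\Gamma)|.
\end{equation}
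Let $\pi$ be the probability measure on $\mathbb C^{4L}$ with density
proportional to $e^{-L^2|y|^2}$. The sub-mean value inequality, applied to
$|F(\Gamma+y)e^{-4L^2\Gamma\cdot y}|^{1/2}$, gives
$|F(\Gamma)|^{1/2}\le e^{L^2|\Gamma|^2}\int|F|^{1/2}d\pi$. Since
$\tau\le cL^{-2}$, it follows that
\begin{equation}\label{fock}
\bigl(E_\Gamma|F(\Gamma)|\bigr)^{1/2}\le2\int|F|^{1/2}d\pi.
\end{equation}

To estimate $F(y)$ we use (\ref{CS}), followed by (\ref{prodbound}) and
(\ref{hypE}) if $|y|\le|\kappa|$, and by (\ref{hatS}) if $|y|>|\kappa|$. The
Gaussian factors which appear are controlled by
$$\frac14\sum_lv_l|\kappa_0+y_l|^2-\frac1{2L}\sum_l\re(\overline{\kappa_0}\cdot y_l)
\le\frac v4|\kappa_0|^2+\sqrt L\,|y|+|y|^2,$$
which holds because $\eta|\kappa_0|\le\sqrt L$. By independence of the factors,
$$E\bigl[1_{\cE^-}e^{-v|\kappa_0|^2/4}|F(y)|^{1/2}\bigr]\le
4\exp\bigl(45\gamma R|\kappa|^2+\sqrt L\,|y|+C|y|^2\bigr).$$
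For $L\ge C$, the terms containing $y$ are at most $1+L|y|^2$, and
$\int e^{L|y|^2}d\pi\le e^8$. Furthermore $v\le v_\lambda$, because $v\ge3/4$, so
that
$$v|\kappa_0|^2-\lambda|\re\kappa_0|^2=v_\lambda|\re\kappa|^2+v|\im\kappa|^2
\le v_\lambda|\kappa|^2.$$
We insert these bounds in (\ref{shift}) and (\ref{fock}), and use
$E'W^{-4}\le C$. The result is
$$E\bigl[1_{\cE^-}e^{-v_\lambda|\kappa|^2/4}\|\mu(\theta)\|_\kappa\bigr]\le
C\exp(45\gamma R|\kappa|^2).$$
On $\cE^+$ we have $\|S^+(\theta)\|_\kappa\le2\|\mu(\theta)\|_\kappa$ by
(\ref{omega}), and $|v^+-v_\lambda|\,|\kappa|^2\le C$ by (\ref{v2}). Cauchy's
formula on the circle $|\theta|=2R$ now gives (\ref{uptoC}).

It remains to remove the constant factor. Let $x=\gamma R|\kappa|^2$. If
$x\ge1/16$, then $|\kappa|\ge1$, and the right side of (\ref{uptoC}) is at most
$e^{Cx}$. If $x<1/16$, we claim that $E[1_{\cE^+}D^+(R,\kappa)]\le Cx$. For
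$|\kappa|\le1$ this follows from Lemma \ref{L1}(ii). For $|\kappa|>1$, set
$R'=1/(16\gamma|\kappa|^2)\ge R$. The Schwarz lemma gives
$D^+(R,\kappa)\le2(R/R')\,U^+(R',\kappa)$, and (\ref{uptoC}) proves the claim. The
claim applies to $\kappa_d$ as well, and Lemma \ref{L1}(iii) concludes the proof.
\end{proof}

\section{Control of the flow}\label{flow}

We add $n$ levels at a time, and set $L=2^n$. The constants are chosen in the
following order. First $L$ is taken large. Then an initial level $k_0$ is taken
large, depending on $L$. Finally $\rho_0<1/3$ is taken small, depending on $L$
and $k_0$, and we set $\alpha_0=(1+\rho_0)/2$. We assume $0<\rho<\rho_0$ and
$0\le t\le2$. Unless otherwise stated, levels belong to
$\{k_0,k_0+n,k_0+2n,\ldots\}$.

Let $K_2=\max(2K^+,K_0)$ and $c_0=1/(64K_2)$. The free energy of two replicas with
quadratic coupling is
$$X(G)=\ln\Omega\bigl(e^{c_0\xi_{12}^2}\bigr).$$
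Gaussian linearization shows that
\begin{equation}\label{lin}
Z(s)\le e^{K_2s^2}\text{ for all real }s\quad\Longrightarrow\quad
\Omega\bigl(e^{8c_0\xi_{12}^2}\bigr)\le\sqrt2 .
\end{equation}
For the Gibbs state of level $k$ we have $Ev=1$. We denote by $P_k(q)$ the Gibbs
probability that $q_{12}=q$, where $q$ is one of the $N+1$ possible values. We
also set
$$\varepsilon_k=N_k^{-0.49},\qquad g_k=-\frac{N_k}{\chi_k^2}\,Ev_4,\qquad
I_k(q)=\frac{q^2}{2\chi_k}+\Bigl(\frac1{100}+N_k^{-1/40}\Bigr)q^4.$$
The induction involves three statements about this Gibbs state.

\begin{itemize}
\item[(a$_k$)] There is a random variable $B>0$, depending on the couplings of
the block, with $(EB^p)^{1/p}\le\varepsilon_k$. If $B\le1$, then $G$ is
$(K_2,1/B)$-tame and $|v-1|\le B$. If $B>1$, then $X(G)\le B$.
\item[(b$_k$)] $g_k\ge\frac1{24}+N_k^{-1/4}$.
\item[(c$_k$)] $-N_k^{-1}E\ln P_k(q)\ge I_k(q)-N_k^{-1/4}$ for all $q$.
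\end{itemize}
It proceeds as long as the remaining interaction is not too strong, namely
\begin{equation}\label{weak}
t\,\chi_k\,N_k^{-\rho}\le2.
\end{equation}

\begin{prop}\label{P}
If (\ref{weak}) holds at all levels below $k$, then {\rm(a$_k$)}, {\rm(b$_k$)}
and {\rm(c$_k$)} hold. If it holds at level $k$ too, then
\begin{equation}\label{mass}
\frac1{\chi_{k+n}}=\frac1{\chi_k}-t\bigl(N_k^{-\rho}-N_{k+n}^{-\rho}\bigr)
+O_L(N_k^{-0.98}).
\end{equation}
\end{prop}

The proof takes the rest of this Section.

\paragraph{First consequences.}
By (a$_k$), (\ref{lin}) and Lemma \ref{L2}(ii), there is an absolute constant
$C_1\ge1$ such that
\begin{equation}\label{always}
X(G)\le\max(1,B),\qquad|v-1|\le C_1B,
\end{equation}
and such that $G$ is $(C_1B,1/(C_1B))$-tame when $B>1$. Moreover,
\begin{equation}\label{markov}
P(B>N^{-0.46})\le N^{-30}.
\end{equation}
Next, $\ln P_k(q)$ is a $4\sqrt N$-Lipschitz function of the couplings. Let
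$$\Delta=\max_q\,\bigl(\ln P_k(q)+NI_k(q)\bigr).$$
By (c$_k$) and Gaussian concentration, $E\Delta\le2N^{3/4}$ and
$P(\Delta>3N^{3/4})\le N^{-2}$. Since $Z(s)\le(N+1)e^{\Delta+s^2/2}$, we obtain
\begin{equation}\label{realZ}
P\bigl(Z(s)\le e^{s^2}\text{ for all real }s\bigr)\ge1-N^{-1}.
\end{equation}
Here we used $\Delta$ for $|s|\ge N^{2/5}$, and (\ref{markov}) with Lemma
\ref{L1}(i) for $|s|\le N^{2/5}$.

\paragraph{The initial levels.}
For a single spin, $Z(\theta)=\cosh\theta$ and
$\|S(\theta)\|_s^2=\cosh^2s+|\tanh\theta|^2\sinh^2s$. Hence the uniform measure on
$N$ spins is $(1,\frac34\sqrt N)$-tame. For this measure $v=1$, $g_k=1/12$, and
$-N^{-1}\ln P_k(q)\ge q^2/2+q^4/12$.

If the weights and the scale of this measure are changed slightly, it stays
$(2,\sqrt N/2)$-tame. Indeed, $(\|S(\theta)\|_s^2-1)/s^2$ is jointly continuous in
all the variables, and large values of $s$ are harmless because the overlap is
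bounded. At any fixed level, the Gibbs state tends to the uniform measure as
$\rho\to0$, uniformly for $t\le2$, since $a_j\to0$.

At level $k_0$, we take $B=\varepsilon_{k_0}/2$ if $G$ is $(2,\sqrt N/2)$-tame and
$|v-1|\le\varepsilon_{k_0}/2$, and $B=2+X(G)\le N$ otherwise. The three statements
then hold at level $k_0$, if $\rho_0$ is small.

\paragraph{The recursion for $B$.}
Consider a block of level $k+n$, and write $N=N_k$, $N'=LN$. Take as $G_l$ the
Gibbs states of its $L$ sub-blocks, with their overlaps divided by $\sqrt L$.
This turns a $(K,r)$-tame system into a $(K/L,\sqrt L\,r)$-tame one. By
(\ref{cov}), the levels $k+1,\ldots,k+n$ define a field $\cH$ as in Section
\ref{step}. The matrix $\Lambda$ has nonnegative entries, and
$$\lambda=t\chi_k(N^{-\rho}-N'^{-\rho}),\qquad
\tau\le L^2\lambda\le2L^2(1-L^{-\rho})$$
by (\ref{weak}). So $\tau$ is as small as we wish. The Gibbs state of level $k+n$
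is $G^+$, with its overlap divided by $\sqrt y$, where
$$y=\chi_{k+n}/\chi_k=Ev^+.$$

For a block, in its own normalization, let $r^*\ge0$ be the largest $r$ for which
it is $(K_0,r)$-tame. Let $B_l$ and $r_l^*$ refer to the sub-blocks, and let $r_*$
be the element of rank $\lfloor L/K_2\rfloor+1$ among the $r_l^*$, in increasing
order. Define
$$B^-=L^{-1/2}\Bigl(\varepsilon_k+C_1\max_lB_l+\frac1{r_*}\Bigr)+|v-1|$$
if at most four of the $B_l$ exceed $1$, and $B^-=\infty$ otherwise. Notice that
$\eta\le\sqrt L\,B^-$.

If $B^-\le1$, then Lemma \ref{LS} applies with $r=1/B^-$. To see this, use the
constant $K_0$ for the sub-blocks with $r_l^*\ge r_*$. For the others, which are
at most $L/K_2$, use $K_2$ or $C_1B_l$. This gives
$\sum_lK^{(l)}\le K_0+1+4/\sqrt L\le K_1$.

Let $C_2\ge128$ be an absolute constant, fixed below, and let $\cal G$ be the
event that $B^-\le1$ and $C_2A^2B^-\le1$. At level $k+n$ we define
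\begin{equation}\label{defB}
B=C_2A^2B^-\ \text{ on }{\cal G},\qquad B=2+X\ \text{ outside }{\cal G},
\end{equation}
where $X$ refers to the Gibbs state of level $k+n$. We will see that
$1/2\le y\le2$, and this is understood to be known at all earlier steps.

\paragraph{Recovering the constant $K_0$.}
The following Lemma compensates the loss in Lemma \ref{LS}.

\begin{lemma}\label{LR}
If the induction has been carried out up to level $k$, then a block of level $k$
satisfies
$$P(r^*<x/\varepsilon_k)\le Cx^c\qquad\text{for }N^{-2}\le x\le1.$$
\end{lemma}

\begin{proof}
There are finitely many levels with $N^{1/99}<LN_{k_0}$. For these,
$P(r^*<\sqrt N/2)\le N^{-2}$ if $\rho_0$ is small, by the discussion of the initial
levels. Consider any other level. By monotonicity, and by changing $C$ and $c$,
we may assume that $N^{-1/4}\le x\le c$. For levels $i\le k$, set
$$\gamma_i=\frac{\varepsilon_k}x\Bigl(\frac N{N_i}\Bigr)^{0.495}.$$
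Then $\gamma_k<1$. Let $j$ be the largest level with $\gamma_j\ge1$. One has
$N_j\ge N^{1/99}/L$, so that $j\ge k_0$.

Let $\delta$ be a small absolute constant. For a block of level $i\in[j,k]$, let
$\cE$ be the event that, for every level $i'\in[j,i]$, all its sub-blocks of level
$i'$ have $B\le\delta\min(\gamma_{i'},1)$. For the block of level $k$, Markov's
inequality gives
$$P(\cE^c)\le\sum_{j<i\le k}\frac N{N_i}\Bigl(\frac x\delta\Bigr)^p
\Bigl(\frac{N_i}N\Bigr)^5+N\Bigl(\frac{\varepsilon_j}\delta\Bigr)^p\le Cx.$$
We claim that, at every level $i\in[j,k]$,
\begin{equation}\label{run}
E\bigl[1_{\cE}U(R,\kappa)\bigr]\le\exp(\gamma_iR|\kappa|^2)\qquad
\text{for }|\kappa|\le R\le1/\gamma_i.
\end{equation}
At level $j$ we have $R\le1$ and $B\le\delta$, so the claim follows from Lemma
\ref{L1}(ii), (iii).

To pass from $i$ to $i+n$, apply Lemma \ref{LE} with $\gamma=\delta\gamma_{i+n}$ and
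$\cE^-=\bigcap_l\cE_l\cap\{B^-\le\gamma\}$. If $\delta L^{0.005}\ge1$, then
$\gamma\ge\gamma_i/\sqrt L$, and (\ref{hypE}) follows from (\ref{run}) after
dividing the overlaps by $\sqrt L$. By (\ref{defB}), the event $\cE$ of level $i+n$
is contained in $\cE^+$. The final rescaling by $\sqrt y$ only changes absolute
constants. Hence (\ref{run}) holds at level $i+n$, if $\delta$ is small.

We now work at level $k$. Let $s_0$ be the integer part of
$(\ln(1/x)/(10K_2))^{1/2}$. Outside an event of probability $Cx^c$, the following
facts hold: $B\le\varepsilon_k/\sqrt x$, the event in (\ref{realZ}) occurs, and
$$\sup_{|\theta|\le1/\gamma_k}\|S(\theta)\|_s\le e^{4s^2}\qquad
\text{for all integers }s\in[s_0,1/(2\gamma_k)].$$
For the last one, notice that by (\ref{run}) the left side has mean at most
$e^{3s^2}$ on $\cE$, and sum Markov's inequality over $s$.

Assume these facts, and let $|\theta|\le1/(4\gamma_k)$, so that
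$B|\theta|\le\sqrt x$. We distinguish three ranges of $s$.
\begin{itemize}
\item For $s\le s_0$, Lemma \ref{L1}(ii) gives
$\|S(\theta)\|_s\le e^{s^2}+Cx^{1/10}s^2\le e^{2s^2}$.
\item For $s_0\le s\le1/(4\gamma_k)$, rounding $s$ up to an integer gives
$\|S(\theta)\|_s\le e^{16s^2}$.
\item For $s\ge1/(4\gamma_k)$, Eq. (\ref{holder}) gives
$\|T(\theta)\|_s\le e^{4s^2}$, while $|Z(\theta)|\ge e^{-|\theta|^2}\ge e^{-s^2}$
by Lemma \ref{L1}(i).
\end{itemize}
Therefore $r^*\ge x/(4\varepsilon_k)$, which proves the Lemma.
\end{proof}

\paragraph{Proof of (\ref{mass}) and (a$_{k+n}$).}
Let $m=\lfloor L/K_2\rfloor+1$. By Lemma \ref{LR} and independence,
$$P(r_*<x/\varepsilon_k)\le\binom Lm(Cx^c)^m\le(eK_2Cx^c)^m.$$
For $L$ large, this probability is at most $(Cx)^{2p}$ whenever $N^{-2}\le x\le1$.
The other terms of $B^-$ are estimated in $L^p$ as follows. The maximum of the
$B_l$ has norm at most $L^{1/p}\varepsilon_k$. The variable $v-1$ is an average of
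$L$ independent centered variables, so its norm is at most
$CL^{-1/2}\varepsilon_k$, by (\ref{always}) and the Marcinkiewicz-Zygmund
inequality. Finally, five of the $B_l$ exceed $1$ with probability at most
$L^5\varepsilon_k^{5p}$. Altogether,
\begin{equation}\label{Bminus}
\bigl(E\min(B^-,N')^p\bigr)^{1/p}\le CL^{-0.499}\varepsilon_k.
\end{equation}
When $B^-\le1$, Lemma \ref{LS} gives
\begin{equation}\label{fail}
E'(A^2B^-)^p\le C(B^-)^p,\qquad P'({\cal G}^c)\le C(B^-)^{2p}.
\end{equation}
In particular $P({\cal G}^c)\le C\varepsilon_k^p$. The coefficients
$v,v^+,v_4,v_4^+$ are always bounded by $N'^2$, so that ${\cal G}^c$ is negligible
in their averages. Averaging (\ref{v2}) and (\ref{v4}), and recalling that $Ev=1$,
we find
\begin{equation}\label{means}
y=\frac1{1-\lambda}+O_L(\varepsilon_k^2),\qquad
Ev_4^+=\frac{Ev_4}{(1-\lambda)^4}+O_L(\varepsilon_k^3).
\end{equation}
The first relation proves (\ref{mass}), and shows that $1/2\le y\le2$.

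On $\cal G$, the new Gibbs state is therefore $(2K^+,r^+/2)$-tame, and hence
$(K_2,1/B)$-tame. By (\ref{v2}), (\ref{means}) and $B^-\ge L^{-1/2}\varepsilon_k$,
we also have $|v^+/y-1|\le CA^2B^-$. We take $C_2$ larger than this last constant,
which does not depend on $C_2$ once $k_0$ is large.

It remains to bound the moment of $B$ outside $\cal G$. Suppose that
$B^-<\infty$. Since $2\cC\le\tau\sum_l\xi_l^2$, Jensen's inequality and
(\ref{always}) give
\begin{equation}\label{twoC}
\ln\Omega(e^{2\cC})\le\frac1L\sum_l\max(1,B_l),
\end{equation}
which is at most $1+B^-$. Write $\xi=\xi'+\xi''$, where $\xi''$ collects the
sub-blocks with $B_l>1$, of which there are at most four. The two parts are
independent. We apply (\ref{lin}) to $\xi'$, and Jensen's inequality to $\xi''$,
to get
$$\ln\Omega(e^{4c_0\xi^2})\le\ln\sqrt2+\frac{32}L\sum_{l:B_l>1}B_l\le C(1+B^-).$$
On the other hand, the new value of $X$ is at most
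$\ln\Omega(w\,e^{\cC+2c_0\xi^2})-2\ln W$. Markov's inequality for the first term,
where $E'w=1$, and Lemma \ref{LW} for the second, give
$$\bigl(E'(2+X)^{2p}\bigr)^{1/2p}\le C(1+B^-).$$
Also, $2+X\le N'$ in all cases. Combining these bounds with (\ref{fail}) and the
Cauchy-Schwarz inequality, we obtain $E'B^p\le C\min(B^-,N')^p$. By
(\ref{Bminus}),
$$(EB^p)^{1/p}\le CL^{-0.499}\varepsilon_k\le L^{-0.49}\varepsilon_k=\varepsilon_{k+n}$$
for $L$ large, because $C$ does not depend on $L$. This proves (a$_{k+n}$).

\paragraph{Proof of (b$_{k+n}$).}
For the product system, $Ev_4=-g_k\chi_k^2/N'$. By (\ref{means}),
$$g_{k+n}=-\frac{N'\,Ev_4^+}{y^4\chi_k^2}
=g_k\bigl(1+O_L(\varepsilon_k^2)\bigr)+O_L(N^{-0.47}).$$
For $k_0$ large, the decrease from $N^{-1/4}$ to $N'^{-1/4}$ absorbs these errors.

\paragraph{Proof of (c$_{k+n}$).}
Consider first $|q|\ge N^{-1/20}$. Let $q_l$ be the overlaps of the sub-blocks. By
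(\ref{cov}) and convexity, $\cC\le N\sum_l\lambda q_l^2/(2\chi_k)$. The function
$\tilde I(q)=I_k(q)-\lambda q^2/(2\chi_k)$ is convex. Summing over the values of the
$q_l$ with average $q$, we get
$$E'\bigl[W^2P_{k+n}(q)\bigr]\le(N+1)^L\exp\Bigl(-N'\tilde I(q)+\sum_l\Delta_l\Bigr).$$
The inequality (\ref{twoC}) holds with no condition on $B^-$, so that
$-E\ln W\le C$ by Lemma \ref{LW}. Jensen's inequality and (\ref{mass}) now give
$$-\frac1{N'}E\ln P_{k+n}(q)\ge\frac{q^2}{2\chi_{k+n}}
+\Bigl(\frac1{100}+N^{-1/40}\Bigr)q^4-3N^{-1/4}.$$
The right side is at least $I_{k+n}(q)$, since $N^{-1/4}\le N^{-1/20}q^4$.

Now let $|q|<N^{-1/20}$, and put $\theta=q\sqrt{N'/\chi_{k+n}}=O_L(N^{0.45})$. We use
(a$_{k+n}$), which is already proved. By (\ref{markov}) and Lemma \ref{L1}(i), the
Gibbs state of level $k+n$ satisfies
$$E\ln Z(\theta)\le\tfrac12\theta^2+\theta^4Ev_4+C\varepsilon_{k+n}^4\theta^6+1,$$
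where the last term accounts for the exceptional event. Since
$P_{k+n}(q)\le e^{-\theta^2}Z(\theta)$,
$$-\frac1{N'}E\ln P_{k+n}(q)\ge\frac{q^2}{2\chi_{k+n}}+g_{k+n}\,q^4
-CN'^{\,0.04}q^6-\frac1{N'}.$$
Here $N'^{\,0.04}q^2=O_L(N^{-0.06})$ and $g_{k+n}\ge1/24$. This gives (c$_{k+n}$),
and completes the proof of Proposition \ref{P}. $\Box$

\medskip
The proof of (\ref{mass}) and (a$_{k+n}$) uses the earlier steps only through
(a$_k$) and Lemma \ref{LR}, whose constants are absolute. It therefore applies
also to a last step of any length between $n$ and $2n$. We choose $k_0$ and
$\rho_0$ to suit all these lengths. In this way statement (a) and the relation
(\ref{mass}) reach every large integer level.

\section{Divergence of the susceptibility}\label{susc}

To prove Theorem \ref{T1}, we introduce
$$d_k(t)=\frac1{\chi_k}-t\,N_k^{-\rho}.$$
Condition (\ref{weak}) reads $d_k\ge-tN_k^{-\rho}/2$, and (\ref{mass}) reads
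\begin{equation}\label{incr}
d_{k+n}-d_k=O_L(N_k^{-0.98}).
\end{equation}
Gaussian integration by parts gives
$|\partial_t\chi_{k_0}|\le C_{k_0}\sum_{j\le k_0}a_j$, which tends to zero with
$\rho$. Hence we may assume that $d_{k_0}(t)-(1-t)$ and its derivative are at most
$1/10$ in modulus, for $t\le2$.

\paragraph{The critical point.}
Let $t_k$ be the largest $t\le2$ such that (\ref{weak}) holds on all of $[0,t]$, at
all levels up to $k$. The sequence $t_k$ is nonincreasing, and we call $t_c$ its
limit. By (\ref{incr}), if $k_0$ is large,
\begin{equation}\label{tail}
|d_{i'}(t)-d_i(t)|\le N_i^{-\rho}/10\qquad\text{for }i\le i'\le k,\ t\le t_k.
\end{equation}
In particular $|d_i(t)-(1-t)|\le1/5$ in this range, and so $t_k\ge4/5$.

On $[0,t_c]$, Proposition \ref{P} applies at all levels. Thus $d_k$ converges to a
function $d\ge0$, and
\begin{equation}\label{rate}
d_k(t)=d(t)+O(N_k^{-0.98})
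\end{equation}
uniformly. By the remark at the end of Section \ref{flow}, this holds for all
integers $k$. Moreover $t_c\le6/5$, because $d(t_c)\ge0$.

For large $k$ we then have $t_k<2$. So (\ref{weak}) is an equality at $t=t_k$, at
some level $i\le k$. By (\ref{tail}) and $t_k\ge4/5$, it follows that
$d_k(t_k)<0$. Using (\ref{tail}) again, $d_i(t_k)\le N_i^{-\rho}/10$ for every
$i\le k$. Letting first $k$ and then $i$ tend to infinity, we find
$$d(t_c)=0.$$

\paragraph{Regularity in the temperature.}
We show that this zero is simple, and that it is the only one. Draw $\sigma$ from
the Gibbs state. By gauge invariance of the partition function, the variables
$J^D_{ii'}\sigma_i\sigma_{i'}$ have a joint density, with respect to the standard
Gaussian measure, which is proportional to the exponential of a linear function
divided by the partition function. This density is log-concave, an observation
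which is also used in \cite{AL}.

By \cite[Theorem 5.1]{BL}, multiplying a Gaussian measure by a log-concave density
does not increase the centered absolute moments, of order at least one, of any
linear function. Write $-\beta H_k=\sqrt t\,\tilde H$. The coefficients of
$\tilde H$ have sum of squares at most $N$, so that
$$\med{(\tilde H-\med{\tilde H})^6}\le CN^3.$$
The derivative of order $j$ of $\med{q_{12}^2}$ with respect to $\sqrt t$ is a
finite linear combination of averages of $q_{12}^2$ times $j$ factors of the form
$\tilde H(\sigma^a)-\med{\tilde H}$. By (\ref{always}), we also know that
$\med{\xi_{12}^4}\le CE(1+X)^2\le C$. H\"older's inequality then gives, for
$1/2\le t\le t_c$ and $j\le3$,
$$|\partial_t^j\chi_k|\le C\chi_kN^{j/2},\qquad\text{and hence}\qquad
|d_k'''|\le CN^{3/2}.$$

On the interval $[1/2,t_c]$, whose length is at least $3/10$, the supremum norms
satisfy the Landau-Kolmogorov inequality
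$$\|f'\|_\infty\le C\bigl(\|f\|_\infty+\|f\|_\infty^{2/3}\|f'''\|_\infty^{1/3}\bigr).$$
Applied to $f=d_{k+n}-d_k$, it gives, by (\ref{incr}),
$$d'_{k+n}-d'_k=O_L(N_k^{-0.15}).$$
For $k_0$ large, the sum of these terms is at most $1/10$ in modulus. Therefore $d$
is continuously differentiable on $[1/2,t_c]$, with $|d'+1|\le1/5$. On $[0,1/2]$
we already know that $d\ge3/10$.

We conclude that $d>0$ on $[0,t_c)$, that $\chi=1/d$ there, and that
$(t_c-t)\chi$ tends to $1/|d'(t_c)|$. With $\beta_c^2=(2^\rho-1)t_c$, this is part
(i) of Theorem \ref{T1}. Part (ii) is (\ref{rate}). $\Box$

\section{Limit theorem for the overlaps}\label{clt}

We turn to Theorem \ref{T2}. Statement (a) holds at every large integer level, for
every $\beta\le\beta_c$. By (\ref{markov}) and the Borel-Cantelli lemma, almost
surely $B\le N^{-0.46}$ for all large $k$. We fix a realization of the disorder
with this property. Then $\Omega(\xi_{12}^2)=v\to1$, and Lemma \ref{L1}(i) gives
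$Z(iu)\to e^{-u^2/2}$ for every real $u$.

Next, consider four overlaps along a cycle, and let $\kappa$ be the diagonal matrix
with entries $iu_3$ and $iu_4$. Then
$$\Omega\bigl(e^{i(u_1\xi_{12}+u_2\xi_{34}+u_3\xi_{13}+u_4\xi_{24})}\bigr)
=Z(iu_1)\,Z(iu_2)\,[S(iu_1),S(-iu_2)]_\kappa.$$
By (\ref{CS}) and Lemma \ref{L1}(ii), the last factor is
$$[S(0),S(0)]_\kappa+o(1)=Z(iu_3)\,Z(iu_4)+o(1).$$
These four overlaps are therefore asymptotically independent.

As in the theory of quasi-random graphs \cite{CGW}, cycles of length four control
all the others. Let $f(\xi)$ be either $\cos(u\xi)-e^{-u^2/2}$ or $\sin(u\xi)$, and
consider the symmetric operator on $L^2(G)$ with kernel $f(\xi_{12})$. The trace of
its fourth power is
$$\Omega\bigl(f(\xi_{12})f(\xi_{24})f(\xi_{34})f(\xi_{13})\bigr)=o(1),$$
so its norm tends to zero. Now take any number $s$ of replicas, and consider
$$\Omega\Bigl(\prod_{1\le a<b\le s}e^{iu_{ab}\xi_{ab}}\Bigr).$$
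Select a pair $(a,b)$, and fix all the other replicas. The remaining factors form
the product of a bounded function of $x^a$ and a bounded function of $x^b$. We can
therefore replace $e^{iu_{ab}\xi_{ab}}$ by $e^{-u_{ab}^2/2}$, with an error $o(1)$.
After doing so for each pair in turn, we are left with
$\exp(-\frac12\sum u_{ab}^2)$. This proves the joint convergence. The last
assertions of the Theorem follow from Theorem \ref{T1}. $\Box$

\section{Conclusions and outlook}\label{outlook}

For $\alpha$ close to $1/2$ and zero field, the relation (\ref{riccati}) holds at
every scale of the hierarchical model, up to summable errors, for all
$\beta\le\beta_c$. This determines the critical exponents $\gamma$ and $\nu$ and
the critical law of the overlaps. Large overlaps do not interfere because the
quartic coefficient $g_k$ keeps the positive sign it has for free Ising spins.

Our value of $\alpha_0$ is not explicit, and the proof does not cover the whole
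range $\alpha<2/3$ where the Gaussian fixed point is expected to be stable. We
have also proved nothing for $\beta>\beta_c$. In particular, it remains to show
that the ordered phase of \cite{LR1} begins exactly at $\beta_c$. Two further
problems are the translation invariant chain of \cite{KAS}, and the critical point
in an external field. In a field one expects the correlated Gaussian limits found
in \cite{GT}, but the spin flip symmetry, which we have used throughout, is no
longer available.

\end{document}
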